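\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\EFone}{\mathrm{EF1}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{\bfseries Truthful Approximation Schemes for Fair Division\\ Among Single-Parameter Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider auctions of indivisible goods in which an agent's value for a bundle is her private parameter times the bundle's weight. The weights are additive, public, and common to all agents. Barman, Ghalme, Jain, Kulkarni, and Narang (2019) gave a truthful auction that obtains half of the maximum social welfare among allocations that are \emph{envy free up to one good} ($\EFone$).

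We improve this factor to $1-\eps$, for any number of agents. Our auction is deterministic and truthful, and its allocation is exactly $\EFone$. With $n$ agents and $m$ goods it uses $2^{O(\eps^{-1}\log^2(1/\eps))}(m+n)\log(m+n)$ arithmetic operations. This is close to the best possible, even without incentives: there is no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$, and the Exponential Time Hypothesis excludes an exponent of $O(\eps^{-c})$ for every $c<1$. The auction rests on a majorization result: there is a list of $\EFone$ partitions, with length bounded in terms of $\eps$ alone, such that every $\EFone$ partition is $(1-\eps)$-majorized by one on the list. A single partition cannot guarantee more than $3/4$.

We also give a truthful fully polynomial scheme for any fixed number of agents. For \emph{maximin shares}, we raise the fairness factor in the bi-criteria auction of Barman et al.\ from $1/2-\eps$ to $1-\eps$, with the same welfare guarantee.
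\end{abstract}

\section{Introduction}

A seller of indivisible goods often has to balance welfare against fairness. A search engine, for instance, wants its advertising slots to go to those who value them most, but it may not want one advertiser to take them all. Since exact envy freeness can be unattainable with discrete goods, fairness is commonly expressed through \emph{envy freeness up to one good} ($\EFone$) or the \emph{maximin share guarantee} ($\MMS$)~\cite{LMMS04,Bud11}. The seller faces a second difficulty as well: the values are known only to the bidders, who may misreport them.

Barman, Ghalme, Jain, Kulkarni, and Narang~\cite{BGJKN19} formulated this problem in a \emph{single-parameter environment}. Each good $g$ has a public weight $w(g)$, such as the click-through rate of a slot. Agent $i$ has a private parameter $v_i$ and values a bundle $S$ at $v_i\sum_{g\in S}w(g)$. The task is to design a truthful, efficient auction that maximizes social welfare over the $\EFone$ allocations (problem \textsc{FA-EF1}) or over the $\MMS$ allocations (problem \textsc{FA-MMS}).

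The main theorem of~\cite{BGJKN19} is a truthful $1/2$-approximation for \textsc{FA-EF1}. It follows from their lemma that any two $\EFone$ partitions $1/2$-majorize each other. The auctioneer can therefore fix one such partition in advance and give heavier bundles to higher bidders. They also proved that \textsc{FA-EF1} is NP-hard, which leaves open every factor between $1/2$ and $1$. The present paper shows that each constant factor below $1$ is attainable, with exact $\EFone$ and deterministic truthfulness.

\subsection{Additional Related Work}

Later work on welfare maximization under $\EFone$ has mostly treated general additive valuations, without incentives. Aziz et al.~\cite{AHMS23} prove hardness results and give a pseudo-polynomial algorithm for a fixed number of agents. Bu et al.~\cite{BLLST22} obtain a fully polynomial-time approximation scheme (FPTAS) for two agents; like ours, it solves a relaxed problem and then restores $\EFone$ by local moves. They also show that, for general additive valuations, three agents already preclude an approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Ma et al.~\cite{MCCGLZ25} give constant-factor algorithms for certain instances with two distinct valuations. To our knowledge, $1/2$ has remained the best factor for \textsc{FA-EF1} with an arbitrary number of agents, even when truthfulness is not required.

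Deterministic truthful approximation schemes are known for scheduling on related machines~\cite{CK13,ELS16}, where there is no envy constraint. Goel et al.~\cite{GKW10} study single-parameter auctions with a general public set function and no fairness constraint. They obtain truthfulness by optimizing over a range that does not depend on the bids, and we use the same principle.

Our lists of partitions resemble \emph{portfolios} for ordered norms. For minimization problems in dimension $n$, portfolios of size $\mathrm{poly}(n^{1/\eps})$ give a $(1+\eps)$-approximation~\cite{CS19,GMS23}. The lists constructed here have size independent of $n$.

\subsection{Our Contributions and Techniques}

\noindent (i) \textbf{FA-EF1}: We give a truthful $(1-\eps)$-approximation that runs in sorting time for every fixed $\eps$ (Theorem~\ref{thm:efone}), and a truthful FPTAS for every fixed number of agents (Theorem~\ref{thm:fptas}). The dependence on $\eps$ in the first result is nearly optimal under the Exponential Time Hypothesis. Moreover, the approach of fixing a single partition before seeing the bids cannot go beyond $3/4$ (Theorem~\ref{thm:limits}).

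We round weights and describe bundles by configurations, as is standard in scheduling~\cite{HS87,AAWY98}. Two further ingredients are needed. The first deals with the fact that rounding destroys $\EFone$. We show that a partition that violates $\EFone$ by at most $\gamma$ can be made exactly $\EFone$ while \emph{each} agent loses weight at most $\gamma$ (Lemma~\ref{lem:repair}). The procedure moves a heaviest good to a lightest bundle. Such moves, and their quick convergence, are familiar from load balancing~\cite{FH79,EKM07}. We obtain the per-agent bound by also exchanging the owners of the two bundles after each move.

The second ingredient prepares for all bid profiles at once. We summarize a partition by the number of its bundles above each of a few weight thresholds, and we cover the attainable vectors of counts by a geometric grid, as in~\cite{PY00}. The size of such a grid grows with $n$. An averaging argument, together with the proximity theorem of Cook et al.~\cite{CGST86}, shows that a number of grid points depending only on $\eps$ suffices (Lemma~\ref{lem:cover}).

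\medskip
\noindent (ii) \textbf{FA-MMS}: Finding an exact $\MMS$ allocation is NP-hard, so~\cite{BGJKN19} give a bi-criteria auction. Its welfare is at least the optimum of \textsc{FA-MMS}, and each agent gets $1/2-\eps$ of her maximin share. We keep this welfare guarantee and give each agent $1-\eps$ of her share (Theorem~\ref{thm:mms}). Here rounded weights define the range of the mechanism, and welfare is maximized over that range with the true weights.

\section{Preliminaries}

An instance consists of goods $[m]$, agents $[n]$, public rational weights $w(g)$, and private parameters $v_i\ge 0$. We write $w(S):=\sum_{g\in S}w(g)$, and agent $i$ values $S$ at $v_iw(S)$. We assume that all weights are positive, since goods of weight zero can be set aside and later added to any bundle.

\subsection{Fairness Notions}

A \emph{partition} $\cP=(P_1,\dots,P_n)$ divides all the goods into $n$ possibly empty bundles. We call it an \emph{allocation} when $P_i$ is meant for agent $i$; its social welfare is then $\sum_i v_iw(P_i)$. Let $h(S)$ be the largest weight of a good in $S$, with $h(\emptyset)=0$, and let $r(S):=w(S)-h(S)$ be the \emph{residual} of $S$. As in~\cite{BGJKN19}, fairness is defined through $w$. For positive parameters this agrees with the usual definitions.

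\medskip
\noindent (i) A partition $\cP$ is $\EFone$ if $\max_i r(P_i)\le\min_j w(P_j)$.

\noindent (ii) The maximin share is $\mu:=\max_{\cP}\min_j w(P_j)$. A partition is $\alpha$-approximate $\MMS$ if every bundle weighs at least $\alpha\mu$. It is $\MMS$ if this holds with $\alpha=1$.

\medskip
The problems \textsc{FA-EF1} and \textsc{FA-MMS} ask for an allocation of maximum social welfare among the $\EFone$ and the $\MMS$ allocations, respectively.

Let $T_k(\cP)$ be the total weight of the $k$ heaviest bundles of $\cP$. Following~\cite{BGJKN19}, we say that $\cP$ \emph{$\beta$-majorizes} $\cQ$ if $T_k(\cP)\ge\beta\,T_k(\cQ)$ for all $k\in[n]$.

\subsection{Mechanism Design Terminology}

A mechanism maps nonnegative bids $b=(b_1,\dots,b_n)$ to an allocation $\cA$ and payments $p_1,\dots,p_n$. The utility of agent $i$ is $v_iw(A_i)-p_i$. The mechanism is \emph{dominant strategy incentive compatible} (DSIC) if, whatever the other bids $b_{-i}$ are, bidding $v_i$ maximizes the utility of $i$ and makes it nonnegative. Welfare guarantees refer to truthful bids. Running times count arithmetic operations and comparisons, and they include the computation of payments. All numbers that arise have bit length polynomial in the input length and $1/\eps$.

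\section{Main Results}

Throughout, $\eps\in(0,1/2]$. We write $F(\eps)$ for a bound of the form $2^{O(\eps^{-1}\log^2(1/\eps))}$, where the implied constant is absolute but may change between occurrences.

\begin{theorem}\label{thm:efone}
There is a deterministic DSIC mechanism that always outputs an $\EFone$ allocation, achieves an approximation ratio of $1-\eps$ for \textsc{FA-EF1}, and runs in time $F(\eps)\,(m+n)\log(m+n)$. It selects its partition from a list of at most $F(\eps)$ $\EFone$ partitions, computed without the bids, such that every $\EFone$ partition is $(1-\eps)$-majorized by a member of the list.
\end{theorem}

\textsc{FA-EF1} is NP-hard already for two agents~\cite{BGJKN19}. For a fixed number of agents, however, the dependence on $1/\eps$ can be made polynomial.

\begin{theorem}\label{thm:fptas}
There is a deterministic DSIC mechanism that always outputs an $\EFone$ allocation, achieves an approximation ratio of $1-\eps$ for \textsc{FA-EF1}, and runs in time $(nm/\eps)^{O(n)}$.
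\end{theorem}

For maximin shares we prove the following bi-criteria guarantee.

\begin{theorem}\label{thm:mms}
For every fixed $\eps$, there is a deterministic polynomial-time DSIC mechanism that outputs a $(1-\eps)$-approximate $\MMS$ allocation whose social welfare is at least the optimal value of \textsc{FA-MMS}.
\end{theorem}

The last theorem, proved in Appendix~\ref{app:limits}, limits further improvements of Theorem~\ref{thm:efone}. None of its parts assumes truthfulness.

\begin{theorem}\label{thm:limits}
The following hold for \textsc{FA-EF1} when $n$ is part of the input.
\begin{enumerate}
\item[(i)] There is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\item[(ii)] Under the Exponential Time Hypothesis, for every constant $c\in(0,1)$ there is no approximation scheme whose running time is $2^{O(\eps^{-c})}$ times a polynomial in the input length.
\item[(iii)] There are weights for which, with $n=14$, every fixed $\EFone$ partition yields at most $3/4$ of the optimum on some valuation profile, however its bundles are assigned.
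\end{enumerate}
\end{theorem}

\section{Mechanism Design to Algorithm Design}

All our mechanisms maximize welfare exactly over a restricted set of allocations. We recall the standard argument that VCG payments make such a rule truthful; see~\cite{NR07}.

\begin{lemma}\label{lem:range}
Let $\cR$ be a nonempty set of allocations that does not depend on the bids, and let $W(b):=\max_{\cA\in\cR}\sum_i b_iw(A_i)$. The mechanism that outputs a maximizer $\cA$ and charges $p_i:=W(0,b_{-i})-\sum_{j\ne i}b_jw(A_j)$ is DSIC.
\end{lemma}
\begin{proof}
The utility of agent $i$ is $v_iw(A_i)+\sum_{j\ne i}b_jw(A_j)-W(0,b_{-i})$. This is at most $W(v_i,b_{-i})-W(0,b_{-i})$, a nonnegative number, and equality holds when $b_i=v_i$.
\end{proof}

For \textsc{FA-EF1}, the range is generated by a list of partitions.

\begin{definition}[Menu]
An \emph{$\eps$-menu} is a set $\cM$ of $\EFone$ partitions such that every $\EFone$ partition is $(1-\eps)$-majorized by some member of $\cM$.
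\end{definition}

\begin{lemma}\label{lem:menu}
Suppose that an $\eps$-menu $\cM$ is computed deterministically from $w$, $n$, and $\eps$. Then there is a deterministic DSIC mechanism that always outputs an $\EFone$ allocation, is $(1-\eps)$-approximate for \textsc{FA-EF1}, and takes additional time $O(n\log n+|\cM|(m+n))$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:range} to the set of all reorderings of members of $\cM$. All of these are $\EFone$. Index the agents so that $b_1\ge\dots\ge b_n$, and put $b_{n+1}=0$. If $\cP$ has bundle weights $y_1\ge\dots\ge y_n$, then its best reordering is the sorted one, which has value
\begin{equation}\label{eq:abel}
\sum_{i=1}^n b_iy_i=\sum_{k=1}^n(b_k-b_{k+1})\,T_k(\cP).
\end{equation}
The coefficients on the right are nonnegative. Hence a member of $\cM$ that $(1-\eps)$-majorizes an optimal $\EFone$ allocation attains at least $1-\eps$ times the optimum.

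If $b_i$ is replaced by zero, the best value of $\cP$ becomes $\sum_{j<i}b_jy_j+\sum_{j>i}b_jy_{j-1}$. With the bundles of each member stored in sorted order, prefix and suffix sums give these $n$ values in time $O(n)$ per member. This yields all the payments.
\end{proof}

It remains to construct menus, a task in which the bids play no role. Sorting the bundles of each member will fit within the time of each construction.

\section{Proof of Theorem~\ref{thm:efone}}\label{sec:efone}

We first show how to restore $\EFone$ after a small violation. We then represent $\EFone$ partitions by solutions of small integer programs. Finally, we select a bounded number of these solutions and convert them into a menu.

\subsection{Restoring $\EFone$}

\begin{lemma}\label{lem:repair}
Let $\gamma\ge0$ and let $\cP$ be a partition with $\max_i r(P_i)\le\min_j w(P_j)+\gamma$. In time $O((m+n)\log(m+n))$, and without knowing $\gamma$, one can compute an $\EFone$ partition $\cP'$ with $w(P'_i)\ge w(P_i)-\gamma$ for every $i\in[n]$.
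\end{lemma}
\begin{proof}
Let $\lambda$ denote the current minimum bundle weight. While some index $i$ has $r(P_i)>\lambda$, choose an index $j$ with $w(P_j)=\lambda$ and a heaviest good $g\in P_i$. Note that $j\ne i$. Update the two bundles simultaneously:
\[
(P_i,\;P_j)\ \leftarrow\ (P_j\cup\{g\},\;P_i\setminus\{g\}).
\]
When the loop stops, the partition is $\EFone$.

Both new bundles weigh more than $\lambda$, so $\lambda$ never decreases. Call the new set $P_j\cup\{g\}$ \emph{enlarged}. Its residual is at most the value of $\lambda$ at the start of this step. Therefore an enlarged set never takes the role of $P_i$, and it can change only by being enlarged again. A good that has been moved thus lies in an enlarged set from then on and is never moved again. So there are at most $m$ steps.

It also follows that goods are removed only from the input bundles and their remainders, heaviest first. We can thus sort each input bundle once and keep the bundle weights in a heap. We process the input bundles one at a time, skipping those already enlarged, and follow each remainder until its residual is at most $\lambda$. This gives the running time.

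Now fix an agent $a$. If she takes the role of $j$ in some step, then her weight just before that step is the current $\lambda$, and she never falls below it afterwards. So it suffices to bound her loss before the first such step, or over the whole run if there is none. During this period she takes the role of $i$ at most once, because doing so leaves her with an enlarged set. In that step she still holds her input bundle $P_a$, and she loses $r(P_a)-\lambda\le\gamma$.
\end{proof}

\subsection{Encoding $\EFone$ Partitions}\label{sec:encode}

Scale the weights so that $w([m])=n$. Then every partition $\cQ$ satisfies
\begin{equation}\label{eq:avg}
\min_i w(Q_i)\le1\qquad\text{and}\qquad T_k(\cQ)\ge k\quad\text{for all }k\in[n].
\end{equation}
Set $\delta:=1/\lceil18/\eps\rceil$ and $t_j:=\delta(1+\delta)^j$ for $j\ge0$. Let $d$ be the least index with $t_d\ge1/\delta$, and write $Z:=t_d$. Note that $d=O(\delta^{-1}\log(1/\delta))$.

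A good is \emph{tiny} if its weight is less than $\delta$. It is in \emph{class $j$}, for $0\le j<d$, if its weight lies in $[t_j,t_{j+1})$, and in \emph{class $d$} if its weight is at least $Z$. Let $m_j$ be the number of goods in class $j$, and let $\sigma$ be the total weight of the tiny goods.

Our first claim allows us to ignore weight above $Z$. Write $u^+:=\max\{u,0\}$. Let $C_k(\cP)$ be the sum of the $k$ largest numbers among $\min\{w(P_i),Z\}$, $i\in[n]$. Let $E_k$ be the sum of $(w(g)-Z)^+$ over the $\min\{k,m\}$ heaviest goods. The number $E_k$ does not depend on the partition.

\begin{claim}\label{cl:cap}
Every partition $\cP$ satisfies $T_k(\cP)\ge C_k(\cP)+E_k$. Every $\EFone$ partition $\cQ$ satisfies $T_k(\cQ)\le(1+\delta)C_k(\cQ)+E_k$.
\end{claim}
\begin{proof}
The difference $T_k(\cP)-C_k(\cP)$ is the sum of the $k$ largest numbers among $(w(P_i)-Z)^+$. The goods counted in $E_k$ lie in at most $k$ bundles, and $u\mapsto(u-Z)^+$ is nondecreasing and superadditive on the nonnegative reals. This gives the first inequality.

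If $\cQ$ is $\EFone$, then $r(Q_i)\le1\le\delta Z$ by~\eqref{eq:avg}. Hence
\[
(w(Q_i)-Z)^+\le(h(Q_i)-Z)^++\delta\min\{w(Q_i),Z\};
\]
the left side is zero unless $w(Q_i)>Z$. Summing over the $k$ heaviest bundles gives the second inequality.
\end{proof}

Tiny goods are distributed by the following elementary device.

\begin{claim}\label{cl:split}
Let $\sigma_1,\dots,\sigma_n\ge0$, and consider items with weights in $(0,\eta]$ and total weight $\sum_i\sigma_i$. In linear time they can be split into sets $S_1,\dots,S_n$ such that $0\le\sum_{i\le k}(w(S_i)-\sigma_i)\le\eta$ for all $k$. In particular, $|w(S_i)-\sigma_i|\le\eta$ for all $i$, and $w(S_n)\le\sigma_n$.
\end{claim}
\begin{proof}
List the items in any order. Let $S_1\cup\dots\cup S_k$ be the shortest prefix of weight at least $\sigma_1+\dots+\sigma_k$. The last two assertions follow by subtracting consecutive partial sums, the $n$th of which is zero.
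\end{proof}

A \emph{configuration} is a vector $c=(c_0,\dots,c_d,c_*)$ of nonnegative integers. It describes a bundle with $c_j$ goods of class $j$ and tiny goods of total weight about $\delta c_*$. Its nominal weight and nominal residual are
\[
\nu(c):=\delta c_*+\sum_{j=0}^d c_jt_j,\qquad \rho(c):=\nu(c)-\max\big(\{t_j: c_j>0\}\cup\{0\}\big).
\]
For each \emph{level} $\ell\in\{0,\delta,2\delta,\dots,1\}$, define
\[
\cC_\ell:=\{c:\ \nu(c)\ge\ell-2\delta\ \text{ and }\ \rho(c)\le\ell+3\delta\}.
\]
Since $\rho(c)\le1+3\delta$, every $c\in\cC_\ell$ has $c_d\le1$, and its entries sum to at most $1/\delta+4\le2/\delta$. Thus $|\cC_\ell|\le K:=(2/\delta+1)^{d+2}\le F(\eps)$.

Let $X_\ell$ be the set of nonnegative integer vectors $x=(x_c)_{c\in\cC_\ell}$ with
\begin{equation}\label{eq:ip}
\sum_c x_c=n,\qquad \sum_c c_*x_c=\lfloor\sigma/\delta\rfloor,\qquad \sum_c c_jx_c=m_j\quad(0\le j\le d).
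\end{equation}
We view $x\in X_\ell$ as a multiset of $n$ configurations. For $0\le j\le d$, let $N_j(x):=\sum_{c:\,\nu(c)\ge t_j}x_c$. Let $\varphi(c)$ be the largest of $0,t_0,\dots,t_d$ that does not exceed $\nu(c)$. Because $\nu(c)$ is either zero or at least $t_0$,
\begin{equation}\label{eq:phi}
\varphi(c)\le\min\{\nu(c),Z\}\le(1+\delta)\varphi(c).
\end{equation}
Write $\Phi_k(x)$ for the sum of the $k$ largest values of $\varphi$ in the multiset $x$. Exactly $\min\{k,N_j(x)\}$ of these values are at least $t_j$. So, with $t_{-1}:=0$,
\begin{equation}\label{eq:layers}
\Phi_k(x)=\sum_{j=0}^d(t_j-t_{j-1})\min\{k,N_j(x)\}.
\end{equation}

The next two lemmas pass from partitions to integer vectors and back.

\begin{lemma}\label{lem:encode}
For every $\EFone$ partition $\cQ$ there are a level $\ell$ and a vector $x\in X_\ell$ such that $\Phi_k(x)+E_k\ge(1-5\delta)\,T_k(\cQ)$ for all $k\in[n]$.
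\end{lemma}
\begin{proof}
By~\eqref{eq:avg} there is a level $\ell$ with $\ell\le\min_iw(Q_i)<\ell+\delta$. Let $\sigma_i$ be the weight of the tiny goods in $Q_i$. Define a configuration $c^i$ by letting $c^i_j$ count the class-$j$ goods in $Q_i$ and setting
\[
c^i_*:=\lfloor(\sigma_1+\dots+\sigma_i)/\delta\rfloor-\lfloor(\sigma_1+\dots+\sigma_{i-1})/\delta\rfloor .
\]
Then $|\delta c^i_*-\sigma_i|\le\delta$, and the multiset $x=\{c^1,\dots,c^n\}$ satisfies~\eqref{eq:ip}. Moreover,
\begin{equation}\label{eq:round}
\min\{w(Q_i),Z\}\le(1+\delta)\min\{\nu(c^i),Z\}+\delta .
\end{equation}
This is clear if $\nu(c^i)\ge Z$. Otherwise $Q_i$ has no good of class $d$, and each of its class-$j$ goods weighs at most $(1+\delta)t_j$.

We check that $c^i\in\cC_\ell$. The left side of~\eqref{eq:round} is at least $\ell$, so $\nu(c^i)\ge(\ell-\delta)/(1+\delta)\ge\ell-2\delta$. If $Q_i$ has a good that is not tiny, then its heaviest good is in the highest class present, and $\rho(c^i)\le r(Q_i)+\delta$. Otherwise $\rho(c^i)\le w(Q_i)+\delta\le r(Q_i)+2\delta$. Since $\cQ$ is $\EFone$, we have $r(Q_i)<\ell+\delta$, so $\rho(c^i)\le\ell+3\delta$ in both cases. Hence $x\in X_\ell$.

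By~\eqref{eq:phi} and~\eqref{eq:round}, $C_k(\cQ)\le(1+\delta)^2\Phi_k(x)+\delta k$. Claim~\ref{cl:cap} and~\eqref{eq:avg} now give
\[
T_k(\cQ)\le(1+\delta)^3\big(\Phi_k(x)+E_k\big)+2\delta\,T_k(\cQ).
\]
The lemma follows since $(1-2\delta)(1+\delta)^{-3}\ge1-5\delta$.
\end{proof}

\begin{lemma}\label{lem:decode}
Given a level $\ell$ and $x\in X_\ell$, one can compute in time $F(\eps)(m+n)\log(m+n)$ an $\EFone$ partition $\cP^x$ such that $T_k(\cP^x)\ge\Phi_k(x)+E_k-10\delta k$ for all $k\in[n]$.
\end{lemma}
\begin{proof}
List the configurations of $x$ as $c^1,\dots,c^n$, and put $c^i_j$ goods of class $j$ into a bundle $P_i$. By~\eqref{eq:ip}, this can be done so that every good that is not tiny is used exactly once. Distribute the tiny goods by Claim~\ref{cl:split}, with $\eta=\delta$, with $\sigma_i=\delta c^i_*$ for $i<n$, and with $\sigma_n=\sigma-\sum_{i<n}\sigma_i\in[\delta c^n_*,\delta c^n_*+\delta)$. The weight of the tiny goods in each $P_i$ is then within $\delta$ of $\delta c^i_*$. For $i=n$ this uses the last assertion of the claim.

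It follows that $w(P_i)\ge\nu(c^i)-\delta\ge\ell-3\delta$. Since $c^i_d\le1$, no good of class $d$ remains once a heaviest good of $P_i$ is removed. Therefore
\[
r(P_i)\le(1+\delta)\rho(c^i)+\delta\le(1+\delta)(\ell+3\delta)+\delta\le\ell+6\delta .
\]
Lemma~\ref{lem:repair}, with $\gamma=9\delta$, yields an $\EFone$ partition $\cP^x$ with $w(P^x_i)\ge\nu(c^i)-10\delta$ for all $i$. By~\eqref{eq:phi}, $C_k(\cP^x)\ge\Phi_k(x)-10\delta k$. Claim~\ref{cl:cap} completes the proof.
\end{proof}

\subsection{Selecting the Menu}

We use two known results on integer programs. The first is the proximity theorem of Cook et al., specialized to the zero objective.

\begin{fact}[{\cite[Theorem 1]{CGST86}}]\label{fact:prox}
Let $A$ be an integer matrix with at most $K$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $Ax\le u$ has an integer solution. Then for every real solution $y$ there is an integer solution $z$ with $\|y-z\|_\infty\le K\Delta$.
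\end{fact}

\begin{fact}[\cite{JR19}]\label{fact:ip}
Let $A$ be an integer matrix with $s$ rows, $K'$ columns, and entries of absolute value at most $a$, where $a\ge2$. Given an integer vector $u$, one can deterministically find a nonnegative integer solution of $Ax=u$, or report that none exists, in time $(sa)^{O(s)}\log(2+\|u\|_\infty)+O(sK')$.
\end{fact}

\begin{lemma}\label{lem:cover}
For each level $\ell$ one can compute, in time $F(\eps)\log^2(m+n)$, a set $Y_\ell\subseteq X_\ell$ of size at most $F(\eps)$ with the following property. For every $x\in X_\ell$ there is $x'\in Y_\ell$ such that $N_j(x')\ge(1-3\delta)N_j(x)$ for all $0\le j\le d$.
\end{lemma}
\begin{proof}
For an integer vector $q=(q_0,\dots,q_d)$, let $X(q):=\{x\in X_\ell: N_j(x)\ge q_j\text{ for all }j\}$. Apart from nonnegativity, this set is described by $R:=3d+7$ linear inequalities with integer coefficients of absolute value at most $2/\delta$. Expanding along the nonnegativity rows shows that all subdeterminants of the system are at most $\Delta:=(2R/\delta)^R$ in absolute value. Put $D:=K^2\Delta$ and $\Gamma:=D/\delta$, and note that $\log\Gamma$ is polynomial in $1/\delta$. Each $N_j$ is a sum of at most $K$ coordinates, so Fact~\ref{fact:prox} gives:
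\begin{quote}
$(\ast)$\quad For every convex combination $y$ of points of $X(q)$, there is $z\in X(q)$ with $|N_j(z)-N_j(y)|\le D$ for all $j$.
\end{quote}

Let $G:=\{0\}\cup\{\lceil(1+\delta)^e\rceil: e=0,1,2,\dots\}$. For an integer $N\ge0$, let $\lfloor N\rfloor_G$ be the largest element of $G$ not exceeding $N$. Then $\lfloor N\rfloor_G\ge N/(1+\delta)$. Also, an interval $[a,a']$ with $0<a\le a'$ contains $O(\delta^{-1}\log(2a'/a))$ elements of $G$.

\medskip
\noindent\textbf{Construction.} For every $q\in(G\cap[0,\Gamma])^{d+1}$ with $X(q)\ne\emptyset$, do the following.
\begin{enumerate}
\item For each $j$, compute $M_j:=\max\{N_j(x):x\in X(q)\}$.
\item Enumerate all $q'\in G^{d+1}$ such that
\[
q'_j\in[0,\Gamma]\cup\Big[\frac{\delta M_j}{2(d+1)},\,M_j\Big]\qquad\text{for all }j.
\]
Whenever $X(q')\ne\emptyset$, add one of its points to $Y_\ell$.
\end{enumerate}
Each coordinate of $q$ has $\mathrm{poly}(1/\delta)$ possible values. Given $q$, so does each coordinate of $q'$, because the second interval is either $\{0\}$ or has endpoints in the ratio $2(d+1)/\delta$. Hence there are at most $\mathrm{poly}(1/\delta)^{2(d+1)}\le F(\eps)$ pairs $(q,q')$. After adding slack variables, Fact~\ref{fact:ip} solves each feasibility problem in time $F(\eps)\log(m+n)$. Each $M_j\in\{0,\dots,n\}$ is found by binary search over such problems. The bounds on size and time follow.

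\medskip
\noindent\textbf{Correctness.} Fix $x\in X_\ell$. Call an index $j$ \emph{small} if $N_j(x)\le\Gamma$, and \emph{large} otherwise. Set $q_j:=\lfloor N_j(x)\rfloor_G$ for small $j$ and $q_j:=0$ for large $j$. Then $x\in X(q)$, so the construction considers this $q$. Choose $x^{j}\in X(q)$ with $N_j(x^j)=M_j$, and let
\[
y:=(1-\delta)\,x+\frac{\delta}{d+1}\sum_{j=0}^d x^j .
\]
Take $z\in X(q)$ as in $(\ast)$. For large $j$ we have $D<\delta N_j(x)$, and so
\begin{equation}\label{eq:mix}
M_j\ \ge\ N_j(z)\ \ge\ N_j(y)-D\ \ge\ (1-2\delta)N_j(x)+\frac{\delta M_j}{d+1}.
\end{equation}
Set $q'_j:=q_j$ for small $j$ and $q'_j:=\lfloor N_j(z)\rfloor_G$ for large $j$. By~\eqref{eq:mix}, the vector $q'$ is enumerated in Step~2. Since $z\in X(q')$, some point $x'\in X(q')$ is added to $Y_\ell$. For every $j$, small or large,
\[
N_j(x')\ge q'_j\ge\frac{1-2\delta}{1+\delta}\,N_j(x)\ge(1-3\delta)N_j(x).\qedhere
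\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:efone}}]
Let $\cM$ consist of the partitions $\cP^{x'}$ of Lemma~\ref{lem:decode}, over all levels $\ell$ and all $x'\in Y_\ell$. There are $1/\delta+1$ levels. So $\cM$ has at most $F(\eps)$ members, all of them $\EFone$, and it is computed without the bids in time $F(\eps)(m+n)\log(m+n)$.

Let $\cQ$ be any $\EFone$ partition. Take $\ell$ and $x$ from Lemma~\ref{lem:encode}, and then $x'\in Y_\ell$ from Lemma~\ref{lem:cover}. Equation~\eqref{eq:layers} gives $\Phi_k(x')\ge(1-3\delta)\Phi_k(x)$ for all $k$. Therefore
\begin{align*}
T_k(\cP^{x'})&\ge(1-3\delta)\big(\Phi_k(x)+E_k\big)-10\delta k &&\text{(Lemma~\ref{lem:decode})}\\
&\ge\big((1-3\delta)(1-5\delta)-10\delta\big)\,T_k(\cQ) &&\text{(Lemma~\ref{lem:encode} and~\eqref{eq:avg})}\\
&\ge(1-18\delta)\,T_k(\cQ)\ \ge\ (1-\eps)\,T_k(\cQ).
\end{align*}
Thus $\cM$ is an $\eps$-menu, and Lemma~\ref{lem:menu} provides the mechanism.
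\end{proof}

\section{Proof of Theorem~\ref{thm:fptas}}

With few agents, Lemma~\ref{lem:repair} can be combined with a direct dynamic program. Scale again so that $w([m])=n$, and let $\delta:=1/\lceil3/\eps\rceil$. Round every weight down to a multiple of $\delta/m$, and write $\tilde w,\tilde h,\tilde r$ for the rounded versions of $w,h,r$. A heaviest good of a set remains heaviest after rounding. Hence, for every set $S$, both $w(S)-\tilde w(S)$ and $r(S)-\tilde r(S)$ lie in $[0,\delta]$.

The \emph{signature} of a tuple of disjoint bundles is $(\tilde w(P_i),\tilde h(P_i))_{i\in[n]}$. There are at most $(nm/\delta+1)^{2n}$ signatures. When a given good is added to a given bundle, the new signature is determined by the old one. We may therefore process the goods one by one and keep one representative for each attainable signature. At the end, apply Lemma~\ref{lem:repair} to every representative, and let $\cM$ be the resulting set of $\EFone$ partitions. This takes time $(nm/\eps)^{O(n)}$ and does not use the bids.

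Let $\cQ$ be an $\EFone$ partition and $\cP$ the representative of its signature. For all $i$, we have $|w(P_i)-w(Q_i)|\le\delta$ and $|r(P_i)-r(Q_i)|\le\delta$. So Lemma~\ref{lem:repair} applies to $\cP$ with $\gamma=2\delta$, and its output $\cP'$ satisfies $w(P'_i)\ge w(Q_i)-3\delta$ for all $i$. By~\eqref{eq:avg},
\[
T_k(\cP')\ge T_k(\cQ)-3\delta k\ge(1-\eps)T_k(\cQ).
\]
Thus $\cM$ is an $\eps$-menu, and Lemma~\ref{lem:menu} establishes Theorem~\ref{thm:fptas}. \qed

\section{Proof of Theorem~\ref{thm:mms}}

If $m<n$, then $\mu=0$, and it suffices to apply Lemma~\ref{lem:range} to the allocations that give everything to one agent. Assume that $m\ge n$, so $\mu>0$. Let $\delta:=1/\lceil5/\eps\rceil$, and define $t_0,\dots,t_d$ from this $\delta$ as in Section~\ref{sec:encode}. As in~\cite{BGJKN19}, we use the approximation scheme of Woeginger~\cite{Woe97} to compute, in polynomial time, a number $\overline\mu$ with $(1-\delta)\mu\le\overline\mu\le\mu$. Scale the weights so that $\overline\mu=1$.

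Greedily merge the tiny goods (those of weight less than $\delta$) into \emph{blocks} of weight in $[\delta,2\delta)$ and at most one \emph{leftover} block of weight less than $\delta$. An \emph{item} is a block or a good that is not tiny. The \emph{type} of an item is the largest of $0,t_0,\dots,t_d$ that does not exceed its weight. The \emph{nominal weight} of a set of items is the sum of their types.

Let $\cR$ be the set of allocations of the items in which every bundle has nominal weight at least $1-4\delta$. This set does not depend on the bids. Each of its allocations is $(1-\eps)$-approximate $\MMS$, since every bundle weighs at least $(1-4\delta)(1-\delta)\mu\ge(1-\eps)\mu$.

\begin{claim}\label{cl:mmswelfare}
For every valuation profile, $\cR$ contains an allocation whose welfare is at least the optimal value of \textsc{FA-MMS}.
\end{claim}
\begin{proof}
Index the agents so that $v_1\ge\dots\ge v_n$, and let $(O_1,\dots,O_n)$ be an optimal $\MMS$ allocation. Let $\sigma_i$ be the weight of the tiny goods in $O_i$. Form $A_i$ from the other goods of $O_i$ and the set $S_i$ obtained by applying Claim~\ref{cl:split} to the blocks, with $\eta=2\delta$. Then $\sum_{i\le k}w(A_i)\ge\sum_{i\le k}w(O_i)$ for all $k$. Summation by parts, as in~\eqref{eq:abel}, gives $\sum_iv_iw(A_i)\ge\sum_iv_iw(O_i)$.

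We also have $w(A_i)\ge w(O_i)-2\delta\ge1-2\delta$. If $A_i$ has an item of type $t_d$, then its nominal weight is at least $1$. Otherwise, each of its items other than the leftover block weighs at most $1+\delta$ times its type. The nominal weight is then at least $(1-3\delta)/(1+\delta)\ge1-4\delta$. Hence $\cA\in\cR$.
\end{proof}

\begin{claim}\label{cl:mmsdp}
For fixed $\eps$ and any bids, $\sum_ib_iw(A_i)$ can be maximized exactly over $\cR$ in polynomial time.
\end{claim}
\begin{proof}
Index the agents so that $b_1\ge\dots\ge b_n$, and sort the items of each type by nonincreasing weight. Permuting the items of one type preserves membership in $\cR$. So there is a maximizer in which, for every $i$ and every type, agents $1,\dots,i$ together hold a prefix of the sorted list.

Consider the layered graph whose nodes are pairs $(i,u)$, where $0\le i\le n$ and the vector $u$ gives one prefix length per type. Join $(i-1,u)$ to $(i,u')$ if $u'\ge u$ coordinatewise and the items between the two sets of prefixes have nominal weight at least $1-4\delta$. The length of this arc is $b_i$ times the true weight of those items. Allocations in $\cR$ of the above prefix form correspond exactly to paths from $(0,0)$ to the node of layer $n$ at which all items are used. The graph is acyclic and has at most $(n+1)(m+1)^{d+2}$ nodes, so a longest such path can be found in polynomial time.
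\end{proof}

Apply Lemma~\ref{lem:range} to $\cR$. The allocation and the payments require $n+1$ calls to the algorithm of Claim~\ref{cl:mmsdp}, and Claim~\ref{cl:mmswelfare} gives the welfare guarantee. This proves Theorem~\ref{thm:mms}. \qed

\section{Conclusion and Future Work}

When all agents scale a common additive weight function, deterministic truthful auctions can come arbitrarily close to the best $\EFone$ welfare in polynomial time. They can also match the best $\MMS$ welfare with an arbitrarily small constant loss in fairness. In the $\EFone$ case, the bids are needed only to choose among a bounded number of precomputed partitions, assign the bundles, and set the payments.

Several questions remain. The best ratio guaranteed by a single $\EFone$ partition lies between the $1/2$ of~\cite{BGJKN19} and the $3/4$ of Theorem~\ref{thm:limits}, and we have not determined it. We also do not know whether $\eps$-menus of size polynomial in $1/\eps$ always exist. Finally, the loss bound in Lemma~\ref{lem:repair} depends on additivity, so submodular weight functions will require a different argument.

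\appendix

\section{EF1 Supplements}\label{app:limits}

\subsection{Hardness of \textsc{FA-EF1}}

We reduce from the following problem.

\medskip
\noindent\emph{Makespan problem:} Given positive integers $a_1,\dots,a_s$, $n$, and $B$, can $a_1,\dots,a_s$ be divided into $n$ groups, each with sum at most $B$?
\medskip

This problem is NP-hard even when $B$ is bounded by a polynomial in $s$~\cite{GJ79}. Chen, Jansen, and Zhang~\cite[Theorem 5]{CJZ18} prove that, under the Exponential Time Hypothesis, there is no $c<1$ for which it can be solved in time $2^{O(B^c)}$ times a polynomial in the input length.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:limits}(i) and (ii)}]
We may assume that $2\le n\le s$, that every $a_j\le B$, and that $\sum_ja_j\le nB$, since the other instances are trivial. Append ones to the list until its sum is $nB$. The answer is yes exactly when the padded list splits into $n$ groups of sum $B$.

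Create one good for each number in the padded list, and one extra good of weight $B$. We claim that the answer is yes if and only if some $\EFone$ allocation has $w(A_1)\ge2B$.

Given $n$ groups of sum $B$, add the extra good to the first group. All residuals are then at most $B$ and all weights are at least $B$. So the allocation is $\EFone$, and $w(A_1)=2B$.

Conversely, let $\cA$ be $\EFone$ with $w(A_1)\ge2B$. No good weighs more than $B$, so $r(A_1)\ge B$, and hence every other bundle weighs at least $B$. The total weight is $(n+1)B$. Therefore $w(A_1)=2B$, and every other bundle weighs exactly $B$. Now $\EFone$ gives $r(A_1)\le B$, so $A_1$ contains a good of weight $B$. Deleting this good leaves $n$ groups of sum $B$ whose weights form the padded list. This proves the claim.

Set $v_1=1$ and $v_i=1/(4(n+1)B)$ for $i\ge2$. The welfare of any allocation lies between $w(A_1)$ and $w(A_1)+1/4$. Since the weights are integers, the optimum is at least $2B$ on a yes-instance and at most $2B-3/4$ on a no-instance. With $\eps=1/(4B)$, a $(1-\eps)$-approximation has welfare at least $2B-1/2$ on a yes-instance, so it distinguishes the two cases. The constructed instance has size polynomial in $s$ and $B$. Parts (i) and (ii) follow from the two hardness results above; for (ii), note that any polynomial in $B$ is $2^{O(B^c)}$.
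\end{proof}

\subsection{Limitation of a Single Partition}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:limits}(iii)}]
Take $n=14$, eight goods of weight $2$, and fourteen goods of weight $1$. The total weight is $30$. Describing bundles by the weights of their goods, consider the partitions
\[
\cQ:\ \text{one }\{2,2\},\ \text{six }\{2\},\ \text{seven }\{1,1\};\qquad\quad
\cQ':\ \text{eight }\{2,1\},\ \text{six }\{1\}.
\]
Both are $\EFone$, with $T_1(\cQ)=4$ and $T_8(\cQ')=24$.

Let $\cP$ be any $\EFone$ partition. If some bundle of $\cP$ weighs at most $1$, then all residuals are at most $1$, and $T_1(\cP)\le3=\frac34T_1(\cQ)$. Otherwise every bundle weighs at least $2$, and $T_8(\cP)\le30-6\cdot2=18=\frac34T_8(\cQ')$. When $k$ agents have parameter $1$ and the rest have parameter $0$, the best assignment of the bundles of a partition has welfare $T_k$. Taking $k=1$ in the first case and $k=8$ in the second completes the proof.
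\end{proof}

\end{document}
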